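\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\opt}{\mathcal{V}^*}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof that Lipschitz Regularized Predictors\\ Attain the Optimal Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lipschitz regularization limits how closely a neural network can fit a time series. Uziel showed that if the constraint is relaxed slowly, the minimal empirical loss converges almost surely to the optimal prediction loss, provided the process has bounded memory and is exponentially $\beta$-mixing.

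We give a short proof based on a union bound and the ergodic theorem. It uses no mixing. It also allows every Lipschitz bound $L_T\to\infty$ with $L_T^D=o(T)$, where $D$ is the input dimension, and this growth condition cannot be weakened.
\end{abstract}

\section{Introduction}

When observations come from a stationary and ergodic process, there is a constant $\opt$ below which no online strategy can bring its long-run average loss \cite{algoet}. The classical strategies that reach $\opt$ aggregate countably many nonparametric experts, for instance in portfolio selection \cite{glu} and in time series prediction \cite{biau}.

Uziel \cite{uziel} studied a single predictor instead: a network that minimizes the empirical loss under a Lipschitz bound $L_T$ growing with the sample size $T$. His main result \cite[Theorem~2]{uziel} is that the minimal empirical loss tends to $\opt$ for exponentially $\beta$-mixing processes of bounded memory. The proof compares empirical and expected losses uniformly over the Lipschitz class. It passes to independent blocks by Yu's method \cite{yu}, applies a discrepancy bound for Lipschitz functions, and balances the block length against the mixing rate and $L_T$. The limit is then identified through the theorems of Stone--Weierstrass and Lusin.

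Our observation is that this uniform comparison is unnecessary. To bound a minimum from above, one fixed competitor is enough, and the ergodic theorem handles it. To bound it from below, we compare each loss with the best \emph{conditional} expected loss of the same round. For a fixed predictor, the accumulated gain over this benchmark is a supermartingale, however dependent the observations are. A gain proportional to $T$ is therefore exponentially unlikely, while after rounding there are only $e^{o(T)}$ predictors. Blocks, mixing coefficients and the discrepancy bound all drop out.

The ingredients are known. The conditional benchmark is the idea behind Algoet's lower bound \cite{algoet}, and counting Lipschitz functions by rounding goes back to Kolmogorov and Tikhomirov \cite{kt}. Uniform laws for martingales are developed in \cite{rst}. Ziemann, Sandberg and Matni \cite{zsm} combine coverings with a martingale bound to control the in-sample error of least squares when the regression function lies in the class.

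The closest alternative route comes from Gaillard and Baudin \cite{gb}. For scalar observations and predictions and a convex loss, they construct an online regression tree with regret $O((1+L)T^{(d+1)/(d+2)})$ against $L$-Lipschitz functions of the last $d$ observations. Together with Algoet's theorem and their Lemma~7, this implies the scalar case of Uziel's theorem for $L_T=o(T^{1/(d+2)})$, already without mixing. Our proof needs no auxiliary algorithm, no regret analysis and no appeal to Algoet's theorem, and it covers all dimensions and the whole admissible range of $L_T$.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:tools} proves two elementary lemmas. Section~\ref{sec:main} proves the theorem and then adds two complements, on which the proof does not depend.

\section{Nonparametric Online Learning}
\label{sec:setting}

Let $(X_t)_{t\in\mathbb{Z}}$ be a stationary and ergodic process with values in $[0,1]^n$. Write $X_s^t=(X_s,\ldots,X_t)$ and $\cF_t=\sigma(X_{-\infty}^t)$. Before seeing $X_t$, the player picks a point $y$ in a compact convex set $\cY\subset\mathbb{R}^m$, and then pays $u(y,X_t)$. The loss $u$ is Lipschitz, so after shifting and rescaling it we may assume
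\[
0\le u\le 1,\qquad |u(y,x)-u(y',x)|\le\|y-y'\|.
\]
In \cite{uziel} the loss is also convex in $y$ and the process has full support. We need neither assumption.

Predictions are computed from the window $Z_t=X_{t-d}^{t-1}\in[0,1]^D$, where $d\ge1$ is fixed and $D=nd$. The cube carries the maximum norm. Another norm would only change Lipschitz constants by a bounded factor.

\begin{defn}
Let $\cL_L$ be the class of maps $[0,1]^D\to\cY$ with Lipschitz constant at most $L$. The empirical and expected losses of a Borel map $f:[0,1]^D\to\cY$ are
\[
R_T(f)=\frac1T\sum_{t=1}^T u(f(Z_t),X_t),\qquad R(f)=\E\,u(f(Z_0),X_0).
\]
\end{defn}

Let $\Prob_\infty$ be the regular conditional distribution of $X_0$ given $X_{-\infty}^{-1}$. The best conditional loss in round $t$ and the optimal loss are
\[
v_t=\min_{y\in\cY}\int u(y,x)\,\Prob_\infty(dx\mid X_{-\infty}^{t-1}),\qquad \opt=\E v_0 .
\]
The integral is continuous in $y$, so $v_t\in[0,1]$ is well defined and $\cF_{t-1}$-measurable. Since $Z_t$ is also $\cF_{t-1}$-measurable, every fixed Borel map $h:[0,1]^D\to\cY$ satisfies
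\begin{equation}
\label{eq:benchmark}
\E[u(h(Z_t),X_t)\mid\cF_{t-1}]\ge v_t\quad\text{a.s.}
\end{equation}

Birkhoff's ergodic theorem states that $\frac1T\sum_{t=1}^T\varphi(X_{-\infty}^t)\to\E\varphi(X_{-\infty}^0)$ a.s.\ for every bounded measurable $\varphi$. In particular, for each fixed Borel $g$,
\begin{equation}
\label{eq:birkhoff}
R_T(g)\to R(g)\qquad\text{and}\qquad\frac1T\sum_{t=1}^T v_t\to\opt\qquad\text{a.s.}
\end{equation}

Of the two regularity conditions imposed in \cite{uziel}, bounded memory and mixing, we keep only the first.

\begin{defn}[Bounded memory]
Let $\Prob_d$ be the regular conditional distribution of $X_0$ given $Z_0$, and put $c(y,z)=\int u(y,x)\,\Prob_d(dx\mid z)$. The memory of the process is \emph{bounded by $d$} if
\[
\opt=\E\min_{y\in\cY}c(y,Z_0).
\]
\end{defn}

\section{Components of the Proof}
\label{sec:tools}

We need one lemma for each direction of the limit.

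\subsection{Lipschitz approximation}

The first lemma supplies the competitor. It is a standard density fact, obtained in \cite[Lemma~7]{gb} and in \cite{uziel} from the Stone--Weierstrass and Lusin theorems. Here we write the function down.

\begin{lemma}
\label{lem:approx}
If the memory is bounded by $d$, then for every $\eps>0$ there is a Lipschitz map $g:[0,1]^D\to\cY$ with $R(g)\le\opt+2\eps$.
\end{lemma}

\begin{proof}
Let $y_1,\ldots,y_K\in\cY$ be an $\eps$-net of $\cY$, and let $A_j$ be the Borel set of those $z$ for which $j$ is the first index minimizing $c(y_j,z)$. The map $g_0$ equal to $y_j$ on $A_j$ has
\[
R(g_0)=\E\min_j c(y_j,Z_0)\le\opt+\eps .
\]
By inner regularity of the law of $Z_0$, there are compact sets $C_j\subset A_j$ with $\Prob(Z_0\notin\bigcup_jC_j)\le\eps$. They are disjoint, so for some $\delta>0$ any two are at least $2\delta$ apart. Omitting empty sets from the sum, define the Lipschitz map
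\[
g(z)=y_1+\sum_j\bigl(1-\dist(z,C_j)/\delta\bigr)_+\,(y_j-y_1).
\]
At most one coefficient is nonzero at any $z$. Hence $g$ takes values in the convex set $\cY$ and agrees with $g_0$ on $\bigcup_jC_j$, which gives $R(g)\le R(g_0)+\eps$.
\end{proof}

\subsection{Martingale method}

The second lemma is a weak form of the Azuma--Hoeffding inequality \cite{azuma,hoeffding}.

\begin{lemma}
\label{lem:tail}
Let $\Delta_1,\ldots,\Delta_T$ be adapted to a filtration $(\cG_t)_{t\ge0}$, with $|\Delta_t|\le1$ and $\E[\Delta_t\mid\cG_{t-1}]\le0$. For $0<\eps\le1$,
\[
\Prob\Bigl(\sum_{t=1}^T\Delta_t\ge2\eps T\Bigr)\le e^{-\eps^2T}.
\]
\end{lemma}

\begin{proof}
Since $e^a\le1+a+a^2$ for $|a|\le1$, we have $\E[e^{\eps\Delta_t}\mid\cG_{t-1}]\le1+\eps^2\le e^{\eps^2}$. Successive conditioning gives $\E e^{\eps\sum_t\Delta_t}\le e^{\eps^2T}$. Now apply Markov's inequality.
\end{proof}

\section{Convergence to the Optimal Loss}
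\label{sec:main}

The following is \cite[Theorem~2]{uziel} without the mixing hypothesis.\footnote{We correct two misprints in \cite{uziel}. The factor $1/T$ is missing from the statement of the theorem, though present in its proof, and the definition of $\opt$ has $\max$ in place of $\min$.} In \cite{uziel} the growth of $L_T$ is specified inside the proof, where a power of $\log T$ is given as an example. Our condition includes that choice, and Proposition~\ref{prop:sharp} shows that no faster growth can be allowed.

\begin{thm}
\label{thm:main}
Let $(X_t)$ be stationary and ergodic with memory bounded by $d$. Let $L_T>0$ satisfy $L_T\to\infty$ and $L_T^D/T\to0$, and let $f_T$ minimize $R_T$ over $\cL_{L_T}$. Then, almost surely,
\[
\lim_{T\to\infty}\frac1T\sum_{t=1}^T u\bigl(f_T(X_{t-d}^{t-1}),X_t\bigr)=\opt .
\]
\end{thm}

\begin{proof}
Fix $0<\eps\le1$.

\emph{Upper bound.} The map $g$ of Lemma~\ref{lem:approx} lies in $\cL_{L_T}$ for all large $T$, and then $R_T(f_T)\le R_T(g)$. By \eqref{eq:birkhoff}, $\limsup_T R_T(f_T)\le\opt+2\eps$ a.s.

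\emph{Lower bound.} Take an $\eps$-net of $\cY$ with $K$ points. Partition $[0,1]^D$ into $N_T=\lceil L_T/\eps\rceil^D=o(T)$ equal cubes. Let $\cH_T$ be the set of the $K^{N_T}$ maps that are constant on each cube and take values in the net. A map $f\in\cL_{L_T}$ varies by at most $\eps$ on each cube, so it is uniformly within $2\eps$ of some $h\in\cH_T$.

For fixed $h\in\cH_T$, inequality \eqref{eq:benchmark} lets us apply Lemma~\ref{lem:tail} to $\Delta_t=v_t-u(h(Z_t),X_t)$ and the filtration $(\cF_t)$. A union bound gives
\[
\Prob\Bigl(\min_{h\in\cH_T}R_T(h)\le\frac1T\sum_{t=1}^Tv_t-2\eps\Bigr)\le K^{N_T}e^{-\eps^2T}=e^{-\eps^2T+o(T)} .
\]
This is summable in $T$. By the Borel--Cantelli lemma, almost surely, for all large $T$,
\[
R_T(f_T)\ge\min_{h\in\cH_T}R_T(h)-2\eps\ge\frac1T\sum_{t=1}^Tv_t-4\eps .
\]
By \eqref{eq:birkhoff}, $\liminf_TR_T(f_T)\ge\opt-4\eps$ a.s. Letting $\eps\to0$ along a sequence completes the proof.
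\end{proof}

The proof needs only that $f_T\in\cL_{L_T}$ and that $R_T(f_T)\le R_T(g)+o(1)$ for each fixed Lipschitz $g$. So the minimization may be inexact by $o(1)$. It may also be restricted to any classes of networks $\mathcal{N}_T\subset\cL_{L_T}$ whose uniform distance to each fixed Lipschitz $g$ tends to zero.

\subsection{Sharpness of the growth condition}

The condition $L_T^D/T\to0$ is necessary even in an example that meets all the standing assumptions of \cite{uziel}.

\begin{prop}
\label{prop:sharp}
Let the $X_t$ be independent and uniform on $[0,1]^n$. Let $\cY=[0,1]$ and $u(y,x)=\frac12-y\,s(x)$, where $s(x)$ is the first coordinate of $x$ minus $\frac12$. If $\min_{f\in\cL_{L_T}}R_T(f)\to\opt$ a.s., then $L_T^D/T\to0$.
\end{prop}

\begin{proof}
Here $\opt=\frac12$. Put $r=\frac12(8T)^{-1/D}$, $a_T=\min(1,rL_T)$ and $S=\{Z_t:1\le t\le T,\ s(X_t)>0\}$. The map $f(z)=a_T(1-\dist(z,S)/r)_+$, taken to be $0$ if $S$ is empty, belongs to $\cL_{L_T}$.

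For $t'<t$, the event $\|Z_t-Z_{t'}\|<r$ requires each of $X_{t-d},\ldots,X_{t-1}$ to fall within $r$ of a specified earlier observation. By successive conditioning, its probability is at most $(2r)^D=1/(8T)$. Thus the event $B_t$ that $\|Z_t-Z_{t'}\|<r$ for some $t'\in\{1,\ldots,T\}\setminus\{t\}$ has probability at most $\frac18$.

We have $f(Z_t)=a_T$ if $s(X_t)>0$, and $f(Z_t)=0$ if $s(X_t)\le0$ and $B_t$ fails. Therefore
\[
f(Z_t)s(X_t)\ge a_T\bigl(s(X_t)_+-\tfrac12\mathbf{1}_{B_t}\bigr).
\]
As $\E s(X_t)_+=\frac18$, it follows that $\E\min_{\cL_{L_T}}R_T\le\frac12-a_T/16$. Bounded convergence forces $a_T\to0$, that is, $L_T^D/T\to0$.
\end{proof}

\subsection{Generalization under mixing}

Like the original theorem, Theorem~\ref{thm:main} evaluates $f_T$ on its own training sample. For $\beta$-mixing processes the same argument also controls the loss on new observations. Recall that $\beta$-mixing means
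\[
\beta_j=\E\sup_{B\in\sigma(X_j^\infty)}|\Prob(B\mid\cF_0)-\Prob(B)|\to0 .
\]
No rate is needed, as in the uniform law of Nobel and Dembo \cite{nd} for a fixed class.

\begin{prop}
In the setting of Theorem~\ref{thm:main}, suppose that $\beta_j\to0$. Then a.s.\ $\sup_{f\in\cL_{L_T}}|R_T(f)-R(f)|\to0$, and hence $R(f_T)\to\opt$. If each $f_T$ is chosen $\cF_T$-measurably, the average loss of the online predictions $f_{\lceil t/2\rceil}(Z_t)$, $t\ge2$, also tends to $\opt$ a.s.
\end{prop}

\begin{proof}
Fix an integer $q>d$ and $0<\eps\le1$. Let $b_t$ be the total variation distance between the law of $(Z_t,X_t)$ and its conditional law given $\cF_{t-q}$. By Birkhoff's theorem, $\frac1T\sum_{t=1}^Tb_t\to\E b_0\le\beta_{q-d}$ a.s. For a fixed Borel map $h$, put $m_t=\E[u(h(Z_t),X_t)\mid\cF_{t-q}]$, so that
\begin{equation}
\label{eq:bias}
|m_t-R(h)|\le b_t .
\end{equation}
The variables $\Delta_t=u(h(Z_t),X_t)-m_t$ are martingale differences along each residue class modulo $q$. Applying Lemma~\ref{lem:tail} with both signs to each class, padded with zeros to length $T$, gives
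\begin{equation}
\label{eq:lag}
\Prob\Bigl(\Bigl|\sum_{t=1}^T\Delta_t\Bigr|\ge2q\eps T\Bigr)\le2qe^{-\eps^2T}.
\end{equation}
Rounding to $\cH_T$, the union bound and the Borel--Cantelli lemma yield
\[
\limsup_T\sup_{f\in\cL_{L_T}}|R_T(f)-R(f)|\le(2q+4)\eps+\beta_{q-d}\quad\text{a.s.}
\]
Letting $\eps\to0$ and then $q\to\infty$ proves the first claim.

For $t\ge2q$ the map $f_{\lceil t/2\rceil}$ is $\cF_{t-q}$-measurable. So \eqref{eq:bias} holds with this map in place of $h$ in round $t$, and so does \eqref{eq:lag} if we set $\Delta_t=0$ for $t<2q$. By the Borel--Cantelli lemma, the average online loss is a.s.\ within $2q\eps+\beta_{q-d}+o(1)$ of $\frac1T\sum_{t=1}^TR(f_{\lceil t/2\rceil})$, which tends to $\opt$. The same two limits finish the proof.
\end{proof}

\section{Conclusions}

The convergence of the Lipschitz regularized empirical loss to $\opt$ rests on two facts: one fixed Lipschitz predictor is nearly optimal, and subexponentially many predictors cannot beat the conditional optimum by a fixed margin. Neither fact involves mixing. For the empirical loss and processes of bounded memory, this answers the question in \cite{uziel} of whether stationarity and ergodicity suffice.

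Our guarantee for new observations still assumes $\beta$-mixing. Like \cite{uziel}, we also take the minimization as given, and do not address how to train a network to achieve it.

\begin{thebibliography}{99}

\bibitem{algoet}
P.~Algoet.
\newblock The strong law of large numbers for sequential decisions under uncertainty.
\newblock {\em IEEE Transactions on Information Theory}, 40(3):609--633, 1994.

\bibitem{azuma}
K.~Azuma.
\newblock Weighted sums of certain dependent random variables.
\newblock {\em T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem{biau}
G.~Biau, K.~Bleakley, L.~Gy\"orfi, and G.~Ottucs\'ak.
\newblock Nonparametric sequential prediction of time series.
\newblock {\em Journal of Nonparametric Statistics}, 22(3):297--317, 2010.

\bibitem{gb}
P.~Gaillard and P.~Baudin.
\newblock A consistent deterministic regression tree for non-parametric prediction of time series.
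\newblock {\em arXiv:1405.1533}, 2014.

\bibitem{glu}
L.~Gy\"orfi, G.~Lugosi, and F.~Udina.
\newblock Nonparametric kernel-based sequential investment strategies.
\newblock {\em Mathematical Finance}, 16(2):337--357, 2006.

\bibitem{hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{kt}
A.~N. Kolmogorov and V.~M. Tikhomirov.
\newblock $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\newblock {\em Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

\bibitem{nd}
A.~Nobel and A.~Dembo.
\newblock A note on uniform laws of averages for dependent processes.
\newblock {\em Statistics \& Probability Letters}, 17(3):169--172, 1993.

\bibitem{rst}
A.~Rakhlin, K.~Sridharan, and A.~Tewari.
\newblock Sequential complexities and uniform martingale laws of large numbers.
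\newblock {\em Probability Theory and Related Fields}, 161:111--153, 2015.

\bibitem{uziel}
G.~Uziel.
\newblock Nonparametric online learning using Lipschitz regularized deep neural networks.
\newblock {\em arXiv:1905.10821}, 2019.

\bibitem{yu}
B.~Yu.
\newblock Rates of convergence for empirical processes of stationary mixing sequences.
\newblock {\em The Annals of Probability}, 22(1):94--116, 1994.

\bibitem{zsm}
I.~Ziemann, H.~Sandberg, and N.~Matni.
\newblock Single trajectory nonparametric learning of nonlinear dynamics.
\newblock {\em arXiv:2202.08311}, 2022.

\end{thebibliography}

\end{document}
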